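\documentclass[a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\bits{\{0,1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SD}{\mathsf{SD}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Cpas}{C_{OT}^{\mathrm{pas}}}
\newcommand{\Cmal}{C_{OT}^{\mathrm{mal}}}

\begin{document}

\title{On the Limits of Oblivious Transfer over Generalized Erasure Channels
with Erasure Probability below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate at which a noisy channel yields string oblivious transfer (OT) is at
most its Shannon capacity. A generalized erasure channel (GEC) erases each
symbol with probability $p^*$ and otherwise sends it through a kernel $W_0$.
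For $p^*\geq 1/2$ the Shannon capacity $(1-p^*)C(W_0)$ is attained, even
against malicious adversaries. For $p^*<1/2$, Dowsley and Nascimento achieved
the rate $p^*C(W_0)$ against malicious adversaries. We show that the remaining
gap cannot be closed by any protocol if $W_0$ has positive entries and at least
two columns, all linearly independent. For such kernels the OT capacity against
malicious adversaries is below the Shannon capacity by $\Omega((1-2p^*)^6)$,
so the two capacities agree exactly when $p^*\geq 1/2$. This covers the binary
symmetric kernels with crossover probability in $(0,1/2)$, and almost every
kernel with at least two outputs and no more outputs than inputs.

The method also improves the Rao--Prabhakaran upper bound against passive
adversaries, for a range of binary symmetric erasure channels at every
$p^*<1/2$. For the binary symmetric channel, their bound equals the Shannon
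capacity from crossover probability $0.1464\ldots$ on. We prove that the OT
capacity is strictly smaller than the Shannon capacity below
$(\sqrt2-1)/2=0.2071\ldots$.
\end{abstract}

\section{Introduction}

In one-out-of-two string oblivious transfer (OT), Alice holds strings
$S_0,S_1\in\bits^k$ and Bob holds a bit $c$. Bob should obtain $S_c$ and
nothing about the other string, and Alice should obtain nothing about $c$. The
primitive suffices for general secure computation~\cite{Kilian88}. Noiseless
communication cannot provide it with unconditional security, but Cr\'epeau and
Kilian~\cite{CK88} discovered that a noisy channel can.

\paragraph*{OT Capacity}
The OT capacity, introduced by Nascimento and Winter~\cite{NW08}, is the largest
string length obtainable per channel use. It has one version for passive
adversaries, who follow the protocol, and one for malicious adversaries, who
need not. Ahlswede and Csisz\'ar~\cite{AC13} bounded it from above by the
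Shannon capacity and by the equivocation of the channel. Rao and
Prabhakaran~\cite{RP14} interpolated between these two bounds. Theirs is the
best published upper bound that we know of, and it makes no use of the
adversary's freedom to deviate. Lower bounds against passive adversaries have
recently been improved by Suda, Watanabe and Yamaguchi~\cite{SWY24}, by Suda and
Watanabe~\cite{SW25}, and by Koyama and Watanabe~\cite{KW27}, who also describe
concurrent low-noise results of Mergen. In their study of the binary symmetric
channel, Suda and Watanabe leave open whether the Rao--Prabhakaran bound is
tight.

\paragraph*{Generalized Erasure Channel}
A generalized erasure channel (GEC) erases its input with a probability $p^*$
that does not depend on the input, and otherwise applies a channel $W_0$, which
we call its kernel. Its Shannon capacity is $(1-p^*)C(W_0)$. For $p^*\geq1/2$
this is also its OT capacity, against passive~\cite{AC13} and
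malicious~\cite{PDMN11} adversaries. The protocols match every received
position with an erased one. For $p^*<1/2$ there are too few erasures, and
matching gives only $p^*C(W_0)$. Dowsley and Nascimento~\cite{DN14} achieved
this rate against malicious adversaries.

The unmatched positions are still noisy, so a better protocol might recover the
missing $(1-2p^*)C(W_0)$ from them. The known upper bounds leave room for this.
For a binary symmetric kernel with crossover probability $q\in(0,1/2)$, the
Rao--Prabhakaran bound equals the Shannon capacity whenever
$(1-p^*)(1-2q)^2\leq1/2$. This holds for all $p^*$ close enough to $1/2$, and
for every $p^*$ once $q\geq0.147$.

\paragraph*{Our contribution}
Call a kernel \emph{regular} if it has at least two outputs, all its transition
probabilities are positive, and the columns of its transition matrix (one for
each output) are linearly independent. We prove that for every regular kernel
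and every $p^*<1/2$, the OT capacity against malicious adversaries is strictly
below the Shannon capacity (Theorem~\ref{th:mal}). For these kernels, the
threshold $1/2$ that separates \cite{PDMN11} from \cite{DN14} is therefore
exact. The result allows arbitrary interaction. The only deviation it uses is
that Alice replaces a single channel input. The same statement is false for
passive adversaries, and it is false without the condition on the columns.

For passive adversaries and a binary symmetric kernel, we prove that the OT
capacity is strictly below the Shannon capacity whenever
\[
q<\frac{\sqrt2-1}{2}\cdot\frac{1-2p^*}{1-p^*}
\]
(Theorem~\ref{th:pas}). For every $p^*\in[0,1/2)$ this gives an interval of
values of $q$ on which the Rao--Prabhakaran bound is not tight. The case
$p^*=0$ answers the question of~\cite{SW25} in the negative. In both theorems
the gap is explicit but numerically very small, and we do not determine the OT
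capacity itself.

The idea is to fix Alice's view and to consider two hypothetical receivers, one
for each choice bit. At the Shannon rate each of them has spent all his
information on his own string, so their observations are nearly independent. On
the other hand, Alice could detect any difference between them at one position
by changing her input there, unless it is only a difference in the probability
of an erasure. Roughly speaking, the two requirements are compatible only if the
receivers have their non-erased symbols in different places, which forces
$p^*\geq1/2$.

Two ingredients are borrowed. We compare the protocol with an execution in which
the views are conditionally independent, as in the converses of Tyagi and
Watanabe~\cite{TW15}. We pass from blocks to single positions by the wringing
technique of Dueck~\cite{Dueck81} and Ahlswede~\cite{Ahlswede82}, conditioning
on random coordinates as in~\cite{RT12}. Berger and Zhang~\cite{BZ83} used an
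argument of this type for two nearly independent descriptions of a binary
source, and the constant $(\sqrt2-1)/2$ is familiar from that problem.

\section{Preliminaries}

\subsection{Notation}
All random variables take finitely many values, $[n]=\{1,\ldots,n\}$ and
$\bar c=1-c$. Logarithms written $\log$ are binary. We use $H$, $I$ and $D$ for
entropy, mutual information and relative entropy, $h$ for the binary entropy
function, and $\SD$ for statistical distance (half the $\ell_1$ distance).
Following~\cite{CW08},
\[
I_{Stat}(A;B|K)=\SD(P_{ABK},P_KP_{A|K}P_{B|K}).
\]
For a channel $W$ we write $W_x=W(\cdot|x)$, and $C(W)$ is its Shannon
capacity. The joint law of an input $X$ and its output is $P_XW$. The norm
$\|\cdot\|$ is Euclidean.

\subsection{Entropy and Divergence}
We use the following standard facts; see~\cite{CK11} for background.

\begin{itemize}
\item[(F1)] The capacity-achieving output distribution $Q$ of $W$ satisfies
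$D(W_x\|Q)\leq C(W)$ for every $x$.

\item[(F2)] $\SD(P,N)^2\leq D(P\|N)\leq\frac1{\ln2}\sum_z(P(z)-N(z))^2/N(z)$.
In particular, $I_{Stat}(A;B|K)^2\leq I(A;B|K)$.

\item[(F3)] If $P=\lambda M+(1-\lambda)M'$, then
$\lambda D(M\|N)\leq D(P\|N)+1$. Indeed, the weighted average of $D(M\|N)$ and
$D(M'\|N)$ equals $D(P\|N)$ plus the mutual information between the sample and
the binary selector.

\item[(F4)] If $S\in\bits^k$ and $P_{SV}$ is within distance $\alpha$ of the
product of the uniform distribution and $P_V$, then $H(S|V)\geq k-\alpha k-1$.
To see this, couple $S$ with a uniform string independent of $V$ and apply
Fano's inequality.
\end{itemize}

\begin{lemma}\label{lem:mart}
Let $F$ be a sum of $n$ random variables in $[-1,1]$ that are martingale
differences under a distribution $N$. Then every distribution $M$ satisfies
$|\E_MF|\leq\sqrt{2n\,D(M\|N)\ln2}$.
\end{lemma}

\begin{proof}
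For real $\lambda$, Hoeffding's lemma gives
$\E_Ne^{\lambda F}\leq e^{n\lambda^2/2}$, and Jensen's inequality gives
$\lambda\E_MF\leq D(M\|N)\ln2+\ln\E_Ne^{\lambda F}$. Optimize over $\lambda$.
\end{proof}

\section{Security Model}

A protocol uses a discrete memoryless channel $W:\cX\to\cY$ from Alice to Bob
$n$ times. Before, between and after these uses the parties may exchange any
finite amount of noiseless communication, whose transcript is $T$. They have
independent private random tapes $R_A$ and $R_B$, and their programs are
defined on all histories. The final views are
\[
U=(S_0,S_1,R_A,T),\qquad V=(c,R_B,Y_1,\ldots,Y_n,T).
\]
The channel inputs $X_1,\ldots,X_n$ are functions of $U$. Let $P_c$ be the law
of $(U,V)$ in an honest execution with choice bit $c$ and independent uniform
strings. For views $u,v$ that contain the same transcript,
\begin{equation}\label{eq:law}
P_c(u,v)=a(u)\,b_c(v)\prod_{i=1}^nW(y_i|x_i).
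\end{equation}
Here $a(u)$ is the probability of Alice's strings and tape, times the indicator
that her messages in $u$ follow her program. The factor $b_c(v)$ is defined in
the same way for Bob. Neither factor depends on the channel.

\begin{definition}[Passive Security]
A protocol is \emph{$\epsilon$-secure against passive adversaries} if, for
$c=0,1$:
\begin{itemize}
\item[(S1)] under $P_c$, Bob outputs $S_c$ with probability at least
$1-\epsilon$;
\item[(S2)] under $P_c$, the law of $(S_{\bar c},V)$ is within distance
$\epsilon$ of the product of its marginals;
\item[(S3)] the laws of $U$ under $P_0$ and $P_1$ are within distance
$\epsilon$.
\end{itemize}
\end{definition}

The capacity $\Cpas(W)$ is the supremum of $\liminf k/n$ over sequences of such
protocols with $n\to\infty$ and $\epsilon\to0$. This agrees with the definition
in~\cite{SW25,KW27}.

The capacity $\Cmal(W)$ is defined as in~\cite{PDMN11,DN14}, by the security
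conditions of Cr\'epeau and Wullschleger~\cite{CW08}. We need only two
consequences of those conditions, each of which costs a constant factor in the
error. First, an OT protocol secure against malicious adversaries is secure
against passive ones~\cite[Lemma~A.1]{WW14}. Second, whatever Alice does, her
view is nearly independent of a uniform choice bit. We apply this to one kind
of strategy. In the \emph{$(i,x')$-substitution}, Alice runs her honest program
but feeds $x'$ to the channel in place of $X_i$. Thus we may assume:
\begin{itemize}
\item[(S4)] for all $i\in[n]$ and $x'\in\cX$, the laws of $U$ in the
$(i,x')$-substitution for $c=0$ and for $c=1$ are within distance $\epsilon$.
\end{itemize}
Our upper bound on $\Cmal$ holds for every notion of security that implies
(S1)--(S4) with $\epsilon\to0$. The error does not have to be negligible.

\begin{definition}[Generalized Erasure Channel~\cite{AC13}]
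The GEC with kernel $W_0:\cX\to\cY_0$ and erasure probability $p^*\in[0,1)$ has
output alphabet $\cY=\cY_0\cup\{\bot\}$. Its transition probabilities are
$W(\bot|x)=p^*$ and $W(y|x)=(1-p^*)W_0(y|x)$ for $y\in\cY_0$.
\end{definition}

Several erasure symbols are allowed in~\cite{AC13,DN14}. This changes nothing,
since Bob can draw the particular symbol himself. If $Q_0$ is the
capacity-achieving output distribution of $W_0$, then that of $W$ has
$Q(\bot)=p^*$ and $Q(y)=(1-p^*)Q_0(y)$ for $y\in\cY_0$. Moreover
$C(W)=(1-p^*)C(W_0)$.

\begin{definition}[Regular Kernel]
The kernel $W_0$ is \emph{regular} if $|\cY_0|\geq2$, its smallest entry
$\omega$ is positive, and the vectors $(W_0(y|x))_{x\in\cX}$, $y\in\cY_0$, are
linearly independent.
\end{definition}

A regular kernel has $C(W_0)>0$. If $2\leq|\cY_0|\leq|\cX|$, the kernels that
are not regular form a set of Lebesgue measure zero. The binary symmetric
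channel with crossover probability $q\in(0,1/2)$ is regular, and we denote the
GEC with this kernel by $\mathrm{BSEC}(p^*,q)$.

\section{Upper Bounds on the OT Capacity of GEC}

We first state the known lower and upper bounds.

\begin{theorem}[\cite{AC13,PDMN11,DN14}]\label{th:known}
Let $W$ be a GEC. If $p^*\geq1/2$, then $\Cmal(W)=\Cpas(W)=(1-p^*)C(W_0)$. If
$p^*<1/2$, then $\Cmal(W)\geq p^*C(W_0)$.
\end{theorem}

\begin{theorem}[\cite{RP14}]\label{th:rp}
Every discrete memoryless channel satisfies
\[
\Cpas(W)\leq\mathrm{RP}(W):=\max_{P_X}\min_{J-X-Y}
\bigl[I(X;J|Y)+I(X;Y|J)\bigr]\leq C(W),
\]
where the minimum is over Markov chains.
\end{theorem}

Our main result is the following.

\begin{theorem}\label{th:mal}
Let $W$ be a GEC with a regular kernel $W_0$ and $0\leq p^*<1/2$. Then
\[
\Cmal(W)\leq(1-p^*)C(W_0)-\kappa\,(1-2p^*)^6,
\qquad
\kappa=\frac{\bigl(\omega\,C(W_0)/60\bigr)^6}{\log^2(|\cY_0|+1)}>0.
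\]
\end{theorem}

Together with Theorem~\ref{th:known} it locates the threshold.

\begin{corollary}
A GEC with a regular kernel satisfies $\Cmal(W)=C(W)$ if and only if
$p^*\geq1/2$.
\end{corollary}

Against passive adversaries we obtain the following bound.

\begin{theorem}\label{th:pas}
Let $W=\mathrm{BSEC}(p^*,q)$ and suppose that
\[
\Delta:=\frac{\sqrt2-1}{2}\,(1-2p^*)-(1-p^*)q>0.
\]
Then $\Cpas(W)\leq(1-p^*)(1-h(q))-\Delta^4/650$.
\end{theorem}

\begin{corollary}
For $0\leq p^*<1/2$ let
\[
q_1=\frac12\Bigl(1-\frac1{\sqrt{2(1-p^*)}}\Bigr),\qquad
q_2=\frac{\sqrt2-1}{2}\cdot\frac{1-2p^*}{1-p^*}.
\]
Then $q_2\geq\sqrt2\,q_1>0$, and $W=\mathrm{BSEC}(p^*,q)$ satisfies
$\Cpas(W)<\mathrm{RP}(W)$ for all $q\in[q_1,q_2)$. For the binary symmetric
channel this interval is $[0.1464\ldots,0.2071\ldots)$.
\end{corollary}

\begin{proof}
With $s=2(1-p^*)\in(1,2]$ we have
$q_2/q_1=2(\sqrt2-1)(1+s^{-1/2})\geq\sqrt2$. For a Markov chain $J-X-Y$,
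\[
I(X;J|Y)+I(X;Y|J)=I(X;Y)+I(J;X)-2I(J;Y).
\]
A binary symmetric channel contracts mutual information by the factor
$(1-2q)^2$~\cite{AG76}, so $I(J;Y)\leq(1-p^*)(1-2q)^2I(J;X)$. For $q\geq q_1$
this is at most $I(J;X)/2$, and hence $\mathrm{RP}(W)=C(W)$. For $q<q_2$,
Theorem~\ref{th:pas} applies.
\end{proof}

The proofs of Theorems~\ref{th:mal} and~\ref{th:pas} share their first two
steps, which hold for any channel $W$ with $|\cY|\geq2$. Let $Q$ be as in (F1).
Fix $\delta\in(0,1]$, an integer $L\geq1$, and a sequence of protocols
satisfying (S1)--(S3) with
\begin{equation}\label{eq:rate}
\epsilon\to0,\qquad\liminf k/n>C(W)-\delta.
\end{equation}
Asymptotic notation refers to $n\to\infty$ with $W$, $\delta$ and $L$ fixed.

\paragraph*{Two Receivers for One Sender}
We put the executions for both choice bits on one probability space.

\begin{definition}[Coupled Experiment]
Draw $U$ with probability proportional to $\min\{P_0(u),P_1(u)\}$. Given $U$,
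draw $2L$ independent views $V_c^\ell$, for $c\in\bits$ and $\ell\in[L]$, where
$V_c^\ell$ has law $P_c(\cdot|U)$. Let $\mathbf V_c=(V_c^1,\ldots,V_c^L)$, and
let $M_c$ be the law of $(U,V_c^\ell)$.
\end{definition}

All these views contain the same transcript $T$. Expectations and information
quantities refer to this experiment unless stated otherwise, and $V_c$ stands
for any one of the $V_c^\ell$. By (S3), $P_c$ is a mixture in which $M_c$ has
weight at least $1-\epsilon$. In particular $\SD(M_c,P_c)\leq\epsilon$.

Let $N_c$ be the law of $(U,V)$ when the protocol is run with choice bit $c$
over the useless channel whose output has law $Q$ for every input. It is given
by~\eqref{eq:law} with $Q(y_i)$ in place of $W(y_i|x_i)$. Under $N_c$ the views
are therefore independent given $T$, and the chain rule gives
\begin{equation}\label{eq:split}
D(M_c\|N_c)=I(U;V_c|T)+G_c,
\end{equation}
where, suppressing $c$ on the right,
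\[
G_c=D(M_T\|N_T)+\E\,D(M_{U|T}\|N_{U|T})+\E\,D(M_{V|T}\|N_{V|T})\geq0.
\]

\begin{lemma}\label{lem:info}
For all large $n$ and $c=0,1$:
\begin{itemize}
\item[(i)] $G_c\leq\delta n$;
\item[(ii)] $I(\mathbf V_0;\mathbf V_1|T)\leq3L\delta n$;
\item[(iii)] $\frac1n\sum_i\E\,D(W_{X_i}\|Q)\geq C(W)-\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\zeta=3\epsilon k+1$. Under $M_c$, Bob errs with probability at most
$2\epsilon$, and $(S_{\bar c},V_c)$ satisfies the hypothesis of (F4) with
$\alpha=3\epsilon$. By Fano's inequality and (F4),
\[
H(S_c|V_c)\leq\zeta,\qquad H(S_{\bar c}|V_c)\geq k-\zeta.
\]
Every view contains $T$, so
\begin{align}
I(S_c;V_c|T)&\geq H(S_c|V_{\bar c})-H(S_c|V_c)\geq k-2\zeta,\label{eq:own}\\
I(S_0;S_1|T)&\leq k-H(S_1|S_0,V_0)
\leq k-H(S_1|V_0)+H(S_0|V_0)\leq2\zeta.\label{eq:strings}
\end{align}
By~\eqref{eq:law} and (F1),
\begin{equation}\label{eq:div}
D(P_c\|N_c)=\sum_i\E_{P_c}D(W_{X_i}\|Q)\leq nC(W).
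\end{equation}
Since $S_c$ is part of $U$, \eqref{eq:split} and (F3) give
\begin{equation}\label{eq:budget}
I(S_c;V_c|T)+I(U;V_c|S_c,T)+G_c\leq\frac{D(P_c\|N_c)+1}{1-\epsilon}.
\end{equation}
From \eqref{eq:own}, \eqref{eq:div} and~\eqref{eq:budget} we first get $k=O(n)$,
so $\zeta=o(n)$. The same inequalities and~\eqref{eq:rate} then give
\[
I(U;V_c|S_c,T)+G_c\leq nC(W)-k+o(n)\leq\delta n
\]
for large $n$, which proves (i). They also give $D(P_c\|N_c)\geq k-o(n)$.
Replacing $P_c$ by $M_c$ changes the sum in~\eqref{eq:div} by at most
$\epsilon nC(W)$, and (iii) follows.

The $2L$ views are independent given $U$. Hence
$I(U;\mathbf V_c|S_c,T)\leq L\,I(U;V_c|S_c,T)\leq L\delta n$. By the chain rule,
data processing and~\eqref{eq:strings},
\begin{align*}
I(\mathbf V_0;\mathbf V_1|T)
&\leq I(S_0;S_1|T)+I(\mathbf V_0;S_1|S_0,T)
  +I(S_0,\mathbf V_0;\mathbf V_1|S_1,T)\\
&\leq2\zeta+I(\mathbf V_0;U|S_0,T)+I(U;\mathbf V_1|S_1,T).
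\end{align*}
This is at most $3L\delta n$ for large $n$.
\end{proof}

\paragraph*{Reduction to One Position}
The next lemma provides a variable $K$ given which the two receivers are nearly
independent at a random position. Such a statement would be useless if $K$
revealed all of Alice's view. Part (c) excludes this: on average, $K$ explains
almost none of the correlation between input and output. Put
\[
\eta=(L\log|\cY|)^{1/2}\,\delta^{1/4},
\]
and let $Y^\ell_{c,i}$ be the $i$-th channel output in $V_c^\ell$.

\begin{lemma}\label{lem:single}
For all large $n$ there are a random variable $K$ and a position $\iota$, uniform
on $[n]$ and independent of the coupled experiment, with the following
properties. Write $X=X_\iota$, $Y_c^\ell=Y^\ell_{c,\iota}$ and
$Z_c=(Y_c^1,\ldots,Y_c^L)$. For all $c$ and $\ell$:
\begin{itemize}
\item[(a)] $\SD(P_{XY_c^\ell},P_XW)\leq2\epsilon$;
\item[(b)] $I_{Stat}(Z_0;Z_1|K)\leq2\eta$;
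\item[(c)] if $f:\cX\times\cY\to[-1,1]$ satisfies $\sum_yQ(y)f(x,y)=0$ for all
$x$, then
\[
\Bigl|\,\E\sum_yP_{Y_c^\ell|K}(y|K)\,f(X,y)\Bigr|\leq5\eta.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z_{c,i}=(Y^1_{c,i},\ldots,Y^L_{c,i})$, and for $\cA\subseteq[n]$ let
$J_\cA=(Z_{0,i},Z_{1,i})_{i\in\cA}$. Put $m=\lceil\sqrt\delta\,n\rceil$. Choose
a uniform permutation $\pi$ of $[n]$ and a uniform $j\in[m]$, independently of
each other and of the experiment. Set
\[
\iota=\pi(j),\qquad\cA=\{\pi(1),\ldots,\pi(j-1)\},\qquad K=(\pi,j,T,J_\cA).
\]

(a) Under $P_c$ the output at an independent uniform position is obtained from
the input there through $W$. Passing to $M_c$ changes the joint law, and the law
of the input, by at most $\epsilon$ each.

(b) For any two sequences of random variables, the chain rule gives
\[
I(A_1,\ldots,A_n;B_1,\ldots,B_n|T)
=\sum_{r,r'}I(A_r;B_{r'}|A_{<r},B_{<r'},T).
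\]
For fixed $\pi$, apply this to $A_r=Z_{0,\pi(r)}$ and $B_r=Z_{1,\pi(r)}$, and
keep only the terms with $r=r'\leq m$. By Lemma~\ref{lem:info}(ii),
\[
I(Z_0;Z_1|K)\leq3L\delta n/m\leq3L\sqrt\delta\leq3\eta^2.
\]
Now use (F2).

(c) Condition on the set $\cA$ and write $J=J_\cA$. As
$|\cA|\leq\sqrt\delta\,n$, we have $H(J)\leq2L|\cA|\log|\cY|\leq2\eta^2n$.
Define a law $\widetilde M$ on pairs of views as follows: draw $(T,J)$, and then
draw $U$ and $V=V_c^\ell$ independently from their conditional laws given
$(T,J)$. By convexity of relative entropy and the conditional independence
under $N_c$,
\begin{align*}
D(\widetilde M\|N_c)
&\leq D(M_T\|N_T)+\E\,D(M_{U|TJ}\|N_{U|T})+\E\,D(M_{V|TJ}\|N_{V|T})\\
&=G_c+I(U;J|T)+I(V;J|T)\\
&\leq\delta n+4\eta^2n\leq5\eta^2n.
\end{align*}
Under $N_c$, the output $Y_i$ has law $Q$ and is independent of $X_i$ and of all
earlier inputs and outputs. So the $f(X_i,Y_i)$ are martingale differences under
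$N_c$. With $f_i=\E_{\widetilde M}f(X_i,Y_i)$, Lemma~\ref{lem:mart} gives
\[
\Bigl|\frac1n\sum_{i=1}^nf_i\Bigr|\leq\sqrt{10\ln2}\;\eta\leq3\eta.
\]
Given $\cA$, the position $\iota$ is uniform outside $\cA$, and the expectation
in (c) is the average of $f_i$ over $i\notin\cA$. This differs from the average
over $[n]$ by at most $2|\cA|/n\leq2\sqrt\delta\leq2\eta$. Averaging over $\cA$
completes the proof.
\end{proof}

\paragraph*{The Substitution Attack}
Now let $W$ be a GEC with a regular kernel and assume (S4). For a position $i$
define the following functions of Alice's view:
\[
w_{c,i}(y)=P_c(Y_i=y\,|\,U),\qquad e_{c,i}=w_{c,i}(\bot).
\]
The next lemma says that the two posteriors can differ only by moving mass
between the erasure and the row $W_0(\cdot|X_i)$.

\begin{lemma}\label{lem:attack}
Uniformly in $i\in[n]$,
\[
\E\sum_{y\in\cY_0}\bigl|w_{0,i}(y)-w_{1,i}(y)
-(e_{1,i}-e_{0,i})W_0(y|X_i)\bigr|=O(\epsilon).
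\]
\end{lemma}

\begin{proof}
The $(i,x')$-substitution replaces the factor $W(y_i|x_i)$ in~\eqref{eq:law} by
$W(y_i|x')$ and changes nothing else. All rows of $W$ have the same support.
Hence the view $u$ has probability $P_c(u)\Lambda_c(u)$ under the substitution,
where
\[
\Lambda_c=e_{c,i}+\sum_{y\in\cY_0}w_{c,i}(y)\frac{W_0(y|x')}{W_0(y|X_i)}
\in[0,1/\omega].
\]
For every $u$ with $P_0(u),P_1(u)>0$, omitting the argument $u$,
\[
\min\{P_0,P_1\}\,|\Lambda_0-\Lambda_1|
\leq|P_0\Lambda_0-P_1\Lambda_1|+\omega^{-1}|P_0-P_1|.
\]
Summing over $u$ and using (S3) and (S4), we get
\[
\E|\Lambda_0-\Lambda_1|\leq\frac{2\epsilon(1+\omega^{-1})}{1-\epsilon}.
\]
Define the random vector $\xi\in\mathbb R^{\cY_0}$, which does not depend on
$x'$, by
\[
\xi(y)=\frac{w_{0,i}(y)-w_{1,i}(y)}{W_0(y|X_i)}+e_{0,i}-e_{1,i}.
\]
Then $\Lambda_0-\Lambda_1=\sum_yW_0(y|x')\xi(y)$. So every coordinate of the
vector $W_0\xi$ has expected absolute value $O(\epsilon)$. The matrix $W_0$ has
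a left inverse, because its columns are independent. Therefore
$\E\max_y|\xi(y)|=O(\epsilon)$. The sum in the statement is
$\sum_yW_0(y|X_i)|\xi(y)|\leq\max_y|\xi(y)|$.
\end{proof}

\paragraph*{Malicious Adversaries}
We now prove Theorem~\ref{th:mal}. Put
\[
\sigma_0=\frac{\omega\,C(W_0)}6,\qquad
\gamma=(1-2p^*)\sigma_0,\qquad
\delta=\frac{(\gamma/10)^6}{\log^2|\cY|},\qquad
L=\lceil2/\gamma\rceil.
\]
Then $\delta=\kappa(1-2p^*)^6$. Since $\omega\leq1/|\cY_0|$ and
$C(W_0)\leq\log|\cY_0|$, we have $\delta\leq\gamma\leq\sigma_0<1$. It follows
that $L\leq3/\gamma$ and $\eta^4\leq9\cdot10^{-6}\gamma^4$, so
\begin{equation}\label{eq:eta}
\eta<\gamma/18.
\end{equation}
Suppose that the theorem fails. Then some sequence of protocols satisfies
(S1)--(S4) and~\eqref{eq:rate}, and we take $\iota$, $K$, $X$ and $Y_c^\ell$
from Lemma~\ref{lem:single}.

We represent outputs and inputs by vectors in $\mathbb R^{\cY_0}$. With
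$\mathbf 1_y$ the indicator vector of $y\in\cY_0$, let
\[
\phi(y)=\frac{\mathbf 1_y-Q_0}{\sqrt2},\qquad\phi(\bot)=0,\qquad
\psi(x)=\frac{W_0(\cdot|x)-Q_0}{\sqrt2}.
\]
These vectors have norm at most one. Moreover
$\psi(x)=\sum_yW_0(y|x)\phi(y)$ and $\sum_yQ(y)\phi(y)=0$. Define
\[
\sigma=\E\|\psi(X)\|^2,\qquad
A_c=\frac1L\sum_{\ell=1}^L\phi(Y_c^\ell),\qquad
B_c=A_c-\E[A_c|K].
\]
The entries of $Q_0$ are at least $\omega$, so (F2) gives
$D(W_0(\cdot|x)\|Q_0)\leq3\|\psi(x)\|^2/\omega$. Also
$D(W_x\|Q)=(1-p^*)D(W_0(\cdot|x)\|Q_0)$. By Lemma~\ref{lem:info}(iii) and
$\delta\leq C(W_0)/6$,
\begin{equation}\label{eq:sigma}
\sigma\geq\frac\omega3\bigl(C(W_0)-2\delta\bigr)\geq\sigma_0.
\end{equation}
We need three estimates.

\emph{The two receivers are close.} Let
$m_c=\E[A_c|U,\iota]=\sum_yw_{c,\iota}(y)\phi(y)$ and $e_c=e_{c,\iota}$. By
Lemma~\ref{lem:attack},
\[
\E\|m_0-m_1-(e_1-e_0)\psi(X)\|=O(\epsilon).
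\]
All the vectors are bounded and $(e_1-e_0)^2\leq e_0+e_1$. Hence
\[
\E\|m_0-m_1\|^2\leq\E\bigl[(e_0+e_1)\|\psi(X)\|^2\bigr]+O(\epsilon)
=2p^*\sigma+O(\epsilon).
\]
The equality holds by Lemma~\ref{lem:single}(a), because $e_c$ is the
probability that $Y_c^1=\bot$ given $(U,\iota)$. Given $(U,\iota)$, the $2L$
outputs are independent, so $A_0-m_0$ and $A_1-m_1$ are independent and
centered, each with mean square norm at most $1/L$. Centering given $K$ cannot
increase the mean square norm, and thus
\begin{equation}\label{eq:close}
\E\|B_0-B_1\|^2\leq\E\|A_0-A_1\|^2\leq2p^*\sigma+\frac2L+O(\epsilon).
\end{equation}

\emph{They are nearly uncorrelated.} The inner product $\langle A_0,A_1\rangle$
is a function of $(Z_0,Z_1)$ with values in $[-1,1]$. By
Lemma~\ref{lem:single}(b),
\begin{equation}\label{eq:uncorr}
\E\langle B_0,B_1\rangle
=\E\langle A_0,A_1\rangle-\E\bigl\langle\E[A_0|K],\E[A_1|K]\bigr\rangle
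\leq4\eta.
\end{equation}

\emph{Both are correlated with the input.} Lemma~\ref{lem:single}(a) gives
$\E\langle\psi(X),A_c\rangle=(1-p^*)\sigma+O(\epsilon)$.
Lemma~\ref{lem:single}(c), with $f(x,y)=\langle\psi(x),\phi(y)\rangle$ and
averaged over $\ell$, gives $\E\langle\psi(X),\E[A_c|K]\rangle\leq5\eta$. So
\begin{equation}\label{eq:corr}
\E\langle\psi(X),B_c\rangle\geq(1-p^*)\sigma-5\eta-O(\epsilon).
\end{equation}

Combining \eqref{eq:close}, \eqref{eq:uncorr} and~\eqref{eq:corr}, we obtain
\begin{align*}
0&\leq\E\|\psi(X)-B_0-B_1\|^2\\
&=\sigma-2\,\E\langle\psi(X),B_0+B_1\rangle+\E\|B_0-B_1\|^2
  +4\,\E\langle B_0,B_1\rangle\\
&\leq-3(1-2p^*)\sigma+36\eta+\frac2L+O(\epsilon).
\end{align*}
Using~\eqref{eq:sigma} and letting $n\to\infty$ gives
$3\gamma\leq36\eta+2/L\leq36\eta+\gamma$. This contradicts~\eqref{eq:eta} and
proves Theorem~\ref{th:mal}.\qed

\paragraph*{Passive Adversaries}
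Without (S4) we lose~\eqref{eq:close}. For a binary symmetric kernel we use
instead the fact that the outputs take only three values. Throughout, let
$\theta=1/\sqrt2$ and $g=\sqrt2-1$, so that $1-g^2=2g$. The following
inequality is proved in the appendix.

\begin{lemma}\label{lem:three}
Let $Y_0,Y_1$ be independent random variables with values in $\{-1,0,1\}$. Put
$\mu=\E[Y_0+Y_1]$ and $s=\E[|Y_0|+|Y_1|]$. Then
\[
\E|Y_0+Y_1-\theta\mu|\leq1+g^2(s-1).
\]
\end{lemma}

To prove Theorem~\ref{th:pas}, write the binary symbols as $\pm1$ and the
erasure as $0$. Take $L=1$ and $\delta=\Delta^4/650$. Since
$256\log^23<650$, we have $\eta<\Delta/4$. If the theorem fails, some sequence
of protocols satisfies (S1)--(S3) and~\eqref{eq:rate}. Apply
Lemma~\ref{lem:single}, write $Y_c=Y_c^1$, and let $\mu_K=\E[Y_0+Y_1|K]$.

By part (a), $\E[XY_c]=(1-p^*)(1-2q)+O(\epsilon)$ and
$\E|Y_c|=1-p^*+O(\epsilon)$. The distribution $Q$ is symmetric, so part (c)
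applies to $f(x,y)=xy$ and gives $\E[X\mu_K]\leq10\eta$. As $10\theta<8$,
\begin{align*}
\E|Y_0+Y_1-\theta\mu_K|&\geq\E\bigl[X(Y_0+Y_1-\theta\mu_K)\bigr]\\
&\geq2(1-p^*)(1-2q)-8\eta-O(\epsilon).
\end{align*}
The quantity $|Y_0+Y_1-\theta\mu_K|$ lies in $[0,4]$. By part (b), making $Y_0$
and $Y_1$ independent given $K$ changes its expectation by at most $8\eta$.
Applying Lemma~\ref{lem:three} for each value of $K$ therefore gives
\[
\E|Y_0+Y_1-\theta\mu_K|\leq1+g^2(1-2p^*)+8\eta+O(\epsilon).
\]
Comparing the two bounds as $n\to\infty$, we find
\[
16\eta\geq(1-g^2)(1-2p^*)-4(1-p^*)q=4\Delta.
\]
This contradicts $\eta<\Delta/4$ and proves Theorem~\ref{th:pas}.\qed

\paragraph*{The Hypotheses of Theorem~\ref{th:mal}}
The condition on the columns cannot be dropped. The kernel
$W_0=\mathrm{BSEC}(1/2,q)$ has positive entries, but its three columns have
rank two. A GEC with this kernel is also a GEC with erasure probability
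$(1+p^*)/2$. By Theorem~\ref{th:known}, it has $\Cmal(W)=C(W)$ for every $p^*$.

Nor does the theorem hold for passive adversaries. We use the following result
of Koyama and Watanabe~\cite[Theorem~1]{KW27}. Suppose that after one channel
use Alice holds $\Theta\in\mathbb F_2^r$ and Bob holds $Z\in\mathbb F_2^r$, and
that $Z$ and $Z\oplus\Theta$ have the same law given Alice's view. Then
\[
\Cpas\geq H(\Theta\,|\,\text{Bob's view})-H(Z\,|\,\text{Alice's view}).
\]
Let the inputs of $W_0$ be the six pairs $(a,b)$ with
$a\in\mathbb F_2^2\setminus\{0\}$ and $b\in\mathbb F_2$. For a fixed
$q\in(0,1/2)$, let the output $y\in\mathbb F_2^2$ have probability $(1-q)/2$ if
$a\cdot y=b$, and $q/2$ otherwise. The rows span all four characters of
$\mathbb F_2^2$, so $W_0$ is regular. Its capacity is $1-h(q)$.

Alice sends a uniform input, and Bob takes $Z$ to be the output. With
probability $1/4$ Alice sets $\Theta=0$. Otherwise she takes the nonzero
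$\Theta$ with $a\cdot\Theta=0$. Her row is invariant under translation by
$\Theta$, and $\Theta$ is uniform and independent of $Z$. Hence
$\Cpas(W_0)\geq2-(1+h(q))=C(W_0)$. Over the GEC with this kernel, Bob can
announce the erased positions and the parties can discard them. So
$\Cpas(W)=C(W)$ for every $p^*$.

\section{Conclusions}

For a GEC with a regular kernel, oblivious transfer secure against malicious
adversaries reaches the Shannon capacity exactly when at least half of the
symbols are erased. Below this threshold the shortfall is at most
$(1-2p^*)C(W_0)$, by the protocol of Dowsley and Nascimento, and at least
$\kappa(1-2p^*)^6$, by Theorem~\ref{th:mal}. We do not expect the exponent six
to be optimal, and we do not know whether the shortfall is linear in $1-2p^*$.
Another question concerns kernels with zero entries or dependent columns.
Lemma~\ref{lem:single} still applies to them, but the substitution attack
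constrains the two receivers less.

\appendix

\section{Sums of Two Independent Ternary Variables}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Write $\Sigma=Y_0+Y_1$, $t=\theta\mu$ and $F=\E|\Sigma-t|$. We use the
identities $2\theta-1=g$, $(1-\theta)^2=g^2/2$ and $1-g^2=2g$.

With both means fixed, the two sides of the inequality are affine in the law of
each variable. A law on $\{-1,0,1\}$ is a mixture of two laws with the same
mean: one supported on $\{-1,1\}$, and one supported on $\{0,1\}$ or on
$\{-1,0\}$. Call the first kind \emph{wide} and the second \emph{narrow}. It
suffices to treat three cases. In each we may change the signs of both
variables simultaneously.

\emph{Case 1: both laws are wide.} Here $s=2$. Let the means be $y_0,y_1$, and
assume $\mu\geq0$, so that $0\leq t<2$. We have
$\Pr[\Sigma=0]=(1-y_0y_1)/2$ and $\Pr[\Sigma=2]-\Pr[\Sigma=-2]=\mu/2$. Hence
\[
F=1+\frac t2-\frac{t\mu}2+\Bigl(1-\frac t2\Bigr)y_0y_1.
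\]
With $y=\mu/2$ we have $y_0y_1\leq y^2$, and therefore
\[
F\leq1+\theta y-gy^2-\theta y^3
=1+g^2-\theta(y-g)^2(y+\sqrt2)\leq1+g^2.
\]

\emph{Case 2: one law is wide and one is narrow.} Assume that $Y_0\in\{-1,1\}$
has mean $y$ and that $Y_1\in\{0,1\}$ has mean $z$. Then $s=1+z$, $\mu=y+z$ and
$-1<t<2$. We must show $F\leq1+g^2z$.

If $0\leq t\leq1$, then $|\Sigma-t|=Y_0(\Sigma-t)$, so
\[
F=1+(1-\theta)yz-\theta y^2\leq1+\frac{(1-\theta)^2}{4\theta}z^2\leq1+g^2z.
\]
If $t<0$, then $y<0$ and $2\Pr[\Sigma=-1]=(1-y)(1-z)\leq1-\mu$, so
\[
F=\mu-t+2\Pr[\Sigma=-1](1+t)\leq1-\mu t\leq1.
\]
If $t>1$, then $\mu>1$, $y>0$ and $2\Pr[\Sigma=2]=(1+y)z\leq\mu$, so
\[
F=t-\mu+2\Pr[\Sigma=2](2-t)\leq1-(\mu-1)(t-1)\leq1.
\]

\emph{Case 3: both laws are narrow.} With $z_c=\E|Y_c|$, the variance of
$\Sigma$ is $z_0(1-z_0)+z_1(1-z_1)\leq s-s^2/2$. Also $|\mu|\leq s$. Hence
\[
F^2\leq\E(\Sigma-t)^2\leq s-\frac{s^2}2+(1-\theta)^2s^2=s-gs^2\leq\frac1{4g}.
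\]
Since $16g^3>1$, this gives $F\leq2g=1-g^2\leq1+g^2(s-1)$.
\end{proof}

\end{document}
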